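# Best Rank-$n$ Approximations for Nearly Orthogonally Decomposable Symmetric Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Successive rank-one approximation (SROA) is a greedy substitute for the best low-rank approximation, with which it coincides for matrices. Mu, Hsu and Goldfarb proved that SROA recovers a symmetric orthogonally decomposable tensor of order $p$ and dimension $n$ under perturbations of relative operator norm $O(n^{-1/(p-1)})$. This article asks whether the best rank-$n$ approximation is equally robust. It is shown that the answer is yes for $p=3$ and no for $p\ge7$. For every $p\ge3$ there are perturbations of polynomially small norm for which SROA is exact, while least squares is a worse estimate than the zero tensor. We also identify the norm of the perturbation that governs least squares. For comparable weights it determines the noise tolerance up to constant factors, and at that tolerance the worst-case error jumps by a power of $n$. The main tool is a dimension-free Hoffman–Wielandt inequality for the terms of an arbitrary tensor of rank at most $n$.

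## 1. Introduction

A symmetric matrix can be approximated by one of rank $r$ in two ways. One may minimize the Frobenius error over all matrices of that rank, or subtract a best rank-one approximation $r$ times. By the Eckart–Young theorem the results agree, so one perturbation theory serves both.

For a symmetric tensor $\widehat{\mathcal T}$ of order $p\ge3$ the two procedures separate. The first is the least-squares problem
$$
\inf_{\mu_i\in\mathbb R,\ \|u_i\|=1}\ \Big\|\widehat{\mathcal T}-\sum_{i=1}^n\mu_iu_i^{\otimes p}\Big\|_F, \tag{1.1}
$$
whose infimum need not be attained [7]. The second, *successive rank-one approximation (SROA)*, subtracts a best symmetric rank-one approximation from the current residual $n$ times. Problem (1.1) is the standard formulation, and it is tempting to regard SROA as a heuristic that an exact solution of (1.1) could only improve.

**Nearly SOD tensors.** Let $\widehat{\mathcal T}=\mathcal T+\mathcal E$, where $\mathcal T=\sum_{j=1}^n\lambda_jv_j^{\otimes p}$ is *symmetric and orthogonally decomposable (SOD)* and $\mathcal E$ is symmetric with operator norm $\varepsilon$. When $\mathcal E=0$, both procedures return $\mathcal T$ [18]. Mu, Hsu and Goldfarb [13] showed that if
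$$
\varepsilon\le c\,\lambda_{\min}\,n^{-1/(p-1)}, \tag{1.2}
$$
then SROA finds each $\lambda_j$ within $2\varepsilon$ and each $v_j$ within $20\varepsilon/|\lambda_j|$, up to signs. A constrained variant even tolerates $\varepsilon\le\lambda_{\min}/50$ when the weights are equal [14]. *Does the global optimum of (1.1) inherit the robustness of its greedy substitute?* This question appears not to have been raised, and it is the subject of the present paper.

**Results.** For $p=3$, condition (1.2) implies that a best rank-$n$ approximation exists and that all its terms are accurate to $O(\varepsilon)$. For $p\ge7$ it implies nothing of the kind. Indeed, for every $p\ge3$, least squares can fail completely at $\varepsilon=O(n^{-\gamma_p})$ while SROA is exact, where
$$
\gamma_p:=\tfrac12\Big((p-1)\log_2\tfrac p{p-1}-1\Big)>0 .
$$
For general $p$ we find a norm of $\mathcal E$ that decides the matter for each individual perturbation (Theorem 3.1). It yields the worst-case tolerance in terms of one extremal quantity (Corollary 3.6). We bound this quantity by powers of $n$ but do not find its exact growth. In particular, whether (1.2) alone suffices for $p=4,5,6$ remains open.

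**Earlier work.** The closest result on (1.1) is due to Evert and De Lathauwer [8], who compute a Frobenius ball around a low-rank third-order tensor in which best approximations exist. Their signals need not be orthogonal. For SOD signals with $p=3$, our condition admits $\|\mathcal E\|_F$ of order $\sqrt n\,\lambda_{\min}$, as happens for Gaussian perturbations. Hu, Sun and Toh [12] certify optimality of a computed approximation. Auddy and Yuan [2] prove dimension-free perturbation bounds when both tensors are orthogonally decomposable. The robust Kruskal theorem of Bhaskara, Charikar and Vijayaraghavan [4] assumes bounded factors and loses polynomial factors in the dimension. Neither applies directly to (1.1), whose near-minimizers can have unbounded, nearly parallel terms.

**Notation.** We write $\mathcal A(V_1,\dots,V_p)$ for the multilinear map of a tensor, $\mathcal Ax^{\otimes p}=\mathcal A(x,\dots,x)$, and $\mathcal Ax^{\otimes p-1}=\mathcal A(x,\dots,x,I)$. The operator norm $\|\mathcal A\|$ is the maximum of $\mathcal A(x_1,\dots,x_p)$ over unit vectors. For symmetric $\mathcal A$ it equals $\max_{\|x\|=1}|\mathcal Ax^{\otimes p}|$ [3]. Its dual is the nuclear norm $\|\cdot\|_*$. An *unfolding* of a tensor is a matrix obtained by splitting its modes into two groups.

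The rank of a symmetric tensor means its real symmetric rank, and $\Sigma_r$ is the set of symmetric tensors of rank at most $r$. Constants $c,C,C_1,K$ depend only on $p$, and $C$ may change from line to line.

**Setting.** The $v_j$ form an orthonormal basis of $\mathbb R^n$, which we take to be the standard basis $e_j$. The weights are nonzero, and
$$
\lambda:=\lambda_{\min}=\min_j|\lambda_j|,\qquad \lambda_{\max}=\max_j|\lambda_j|,\qquad \kappa:=\lambda_{\max}/\lambda .
$$
A *least-squares fit* is a minimizer of $f(\mathcal X):=\|\widehat{\mathcal T}-\mathcal X\|_F^2$ over the closure $\overline\Sigma_n$. Such fits always exist, and they are the limit points of minimizing sequences for (1.1). A best rank-$n$ approximation is a fit that lies in $\Sigma_n$.

Since $\overline\Sigma_n$ is invariant under scaling, every fit satisfies $f(\mathcal X)=\|\widehat{\mathcal T}\|_F^2-\|\mathcal X\|_F^2$. Comparing with multiples of another tensor gives
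$$
\|\mathcal X\|_F\ge\langle\widehat{\mathcal T},\mathcal Y\rangle/\|\mathcal Y\|_F\qquad(0\ne\mathcal Y\in\overline\Sigma_n). \tag{1.3}
$$

**Organization.** Section 2 constructs perturbations that separate the two procedures. Section 3 analyzes least squares under arbitrary perturbations. Its main lemma is proved in Appendix A.

## 2. Failure of Least Squares

### 2.1. Review of the Matrix Case

Let $M$ have rank $r$, and let $X$ be a best rank-$r$ approximation of $M+E$. Weyl's inequality gives $\|M+E-X\|\le\|E\|$, and hence
$$
\|X-M\|_F\le2\sqrt{2r}\,\|E\| .
$$
Underlying this is the fact that a rank-$r$ matrix has Frobenius norm at most $\sqrt r$ times its operator norm. A tensor of order $p\ge3$ can exceed this ratio by a power of $r$. A perturbation can therefore be small in operator norm and still be more rewarding to fit than the signal.

### 2.2. A Perturbation That SROA Ignores

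**Theorem 2.1.** *Let $p\ge3$ and $n=2^m$ with $m\ge2$. For $\mathcal T=\sum_je_j^{\otimes p}$ there is a symmetric $\mathcal E$ with $\varepsilon\le3n^{-\gamma_p}$ and the following properties.*

1. *If $3n^{-\gamma_p}<1/(p(p-1))$, then SROA returns the $n$ terms of $\mathcal T$ exactly.*
2. *Every least-squares fit satisfies $\|\mathcal X-\mathcal T\|_F>\|\mathcal T\|_F$.*
3. *If $p$ is even, no best rank-$n$ approximation exists. Along every minimizing sequence for (1.1), all $n$ vectors $u_i$ converge, up to sign, to one and the same basis vector.*

The exponent $\gamma_p$ increases with $p$, from $\gamma_3\approx0.085$ to the limit $\approx0.221$. The inequality $7^{18}>16\cdot6^{18}$ says that $\gamma_7>1/6$. Thus **for $p\ge7$ and large $n$ these examples satisfy (1.2)**, whatever the constant $c$.

Index the coordinates of $\mathbb R^n$ by the subsets of $[m]$. Let $\mathcal W_m$ have entry $1$ at $(S_1,\dots,S_p)$ if these sets partition $[m]$, with empty parts allowed, and entry $0$ otherwise. This is the $m$th Kronecker power of the $W$ tensor. The following properties are known (see [19] for the norm and [20] for the border rank), and we include the short proof.

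**Lemma 2.2.** *We have $\|\mathcal W_m\|_F^2=p^m$ and $\|\mathcal W_m\|\le w^m$, where $w:=\sqrt p\,(1-1/p)^{(p-1)/2}$. Moreover, with $z_R:=\sum_{S\subseteq R}\delta^{|S|}e_S$,*
$$
\mathcal W_m=\lim_{\delta\to0}\ \delta^{-m}\sum_{R\subseteq[m]}(-1)^{m-|R|}z_R^{\otimes p}. \tag{2.1}
$$

*Proof.* There are $p^m$ ordered partitions. The maximum of $|p\,x_0^{p-1}x_1|$ on the unit circle is $w$, so $\|\mathcal W_1\|=w$.

Given unit vectors $x^1,\dots,x^p$, split each $x^s$ into blocks $x^s_0,x^s_1$ according to whether the index contains $m$. Put $y^s=(\|x^s_0\|,\|x^s_1\|)$. By induction,
$$
\mathcal W_m(x^1,\dots,x^p)=\sum_{l=1}^p\mathcal W_{m-1}(x^1_0,\dots,x^l_1,\dots,x^p_0)\le w^{m-1}\,\mathcal W_1(y^1,\dots,y^p)\le w^m .
$$
Finally, by inclusion–exclusion, the $(S_1,\dots,S_p)$ entry of the expression under the limit in (2.1) is $\delta^{\sum|S_i|-m}$ if $\bigcup S_i=[m]$, and $0$ otherwise. ∎

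*Proof of Theorem 2.1, parts 1 and 2.* Let $\Pi$ be the projection that deletes the coordinate $[m]$, and define
$$
\mathcal E:=3\,(2/p)^{m/2}\,\mathcal W_m(\Pi,\dots,\Pi).
$$
By Lemma 2.2, $\mathcal E\in\overline\Sigma_n$ and
$$
\varepsilon\le3(2/p)^{m/2}w^m=3n^{-\gamma_p},\qquad \|\mathcal E\|_F^2=9n(1-p^{1-m})\ge6n .
$$
If $(S,\dots,S,S')$ is a partition, then $S=\emptyset$ and $S'=[m]$. Hence $\mathcal Ee_j^{\otimes p-1}=0$ for every $j$.

For part 1, suppose the current residual is $\sum_{j\in J}e_j^{\otimes p}+\mathcal E$ with $J\neq\emptyset$. For a unit vector $x$, let $b=\max_{j\in J}|x_j|$, and choose $e=\pm e_j$ with $j\in J$ and $\langle x,e\rangle=b$. Then $|\sum_{j\in J}x_j^p|\le b^{p-2}\le b$. Taylor's theorem on the segment from $e$ to $x$ gives
$$
|\mathcal Ex^{\otimes p}|\le\tbinom p2\varepsilon\|x-e\|^2=p(p-1)\varepsilon(1-b).
$$
The residual therefore has absolute value at most $1$ at $x$, with equality exactly when $b=1$. So SROA removes some $e_j^{\otimes p}$ with $j\in J$, and part 1 follows by induction.

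For part 2, note that $\langle\mathcal T,\mathcal E\rangle=0$. Taking $\mathcal Y=\mathcal E$ in (1.3) gives $\|\mathcal X\|_F\ge\sqrt{6n}$, whereas $\|\mathcal T\|_F=\sqrt n$. ∎

### 2.3. When $p$ is Even

For even order the fit can be computed exactly.

*Proof of Theorem 2.1, part 3.* Write $p=2a$, and put $\mathcal X_0:=\mathcal E+e_\emptyset^{\otimes p}$. Since $z_\emptyset=e_\emptyset$ already occurs in (2.1), we have $\mathcal X_0\in\overline\Sigma_n$.

Let $g_S$ be the sum of $e_{S_1}\otimes\dots\otimes e_{S_a}$ over the ordered partitions of $S$ with no part equal to $[m]$. These $n$ vectors are orthogonal, and $g_\emptyset=e_\emptyset^{\otimes a}$. Their squared norms are $a^{|S|}$, except that $\|g_{[m]}\|^2=a^m-a$. The $n^a\times n^a$ unfolding of $\mathcal X_0$ is
$$
g_\emptyset g_\emptyset^\top+3a^{-m/2}\sum_Sg_S\,g_{[m]\setminus S}^\top .
$$
Each complementary pair of sets contributes eigenvalues $\pm3$, except for the pair $\{\emptyset,[m]\}$. That pair contributes the eigenvalues of $\left(\begin{smallmatrix}1&\sigma\\\sigma&0\end{smallmatrix}\right)$, where $\sigma^2=9(1-a^{1-m})\ge9/2$. All $n$ eigenvalues exceed $1$ in absolute value.

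The unfolding of $\widehat{\mathcal T}-\mathcal X_0$ is the orthogonal projector onto the span of $\{e_S^{\otimes a}:S\ne\emptyset\}$. Since $a\ge2$, these vectors are orthogonal to all the $g_{S'}$. By Eckart–Young, $\mathcal X_0$ unfolds to the unique best rank-$n$ approximation of the unfolding of $\widehat{\mathcal T}$. Every element of $\overline\Sigma_n$ unfolds to a matrix of rank at most $n$, so $\mathcal X_0$ is the only least-squares fit.

A minimizing sequence thus converges to $\mathcal X_0$, and its unfoldings eventually have rank $n$. Their ranges are then spanned by the $u_i^{\otimes a}$ and converge to $\operatorname{span}\{g_S\}$. Any limit point $u$ of the $u_i$ therefore satisfies
$$
u_S^a=\langle u^{\otimes a},e_S^{\otimes a}\rangle=0\qquad(S\ne\emptyset),
$$
so $u=\pm e_\emptyset$. If $\mathcal X_0$ were in $\Sigma_n$, this argument applied to a constant sequence would give it rank one, a contradiction. ∎

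## 3. Full Decomposition Analysis

Least squares may spend any number $r$ of its terms on the perturbation, at a cost of order $r\lambda^2$ in lost signal. This suggests the seminorms
$$
\nu_s(\mathcal F):=\max_{1\le r\le s}\ \sup\Big\{\frac{\langle\mathcal F,\mathcal Y\rangle}{\sqrt r}:\ \mathcal Y\in\Sigma_r,\ \|\mathcal Y\|_F=1\Big\},
$$
and we put $\nu:=\min\{\nu_{2n},\kappa\nu_n\}$.

Every unfolding of $\mathcal Y\in\Sigma_r$ has rank at most $r$. Hence $\nu_s(\mathcal F)$ is at most the spectral norm of any unfolding of $\mathcal F$. For symmetric $\mathcal F$ we also have $\nu_s(\mathcal F)\ge\nu_1(\mathcal F)=\|\mathcal F\|$. For symmetric matrices, all these quantities equal the operator norm.

**Theorem 3.1.** *For each $p\ge3$ there are constants $c,K>0$ such that the following hold.*

*(a) If $\nu(\mathcal E)\le c\lambda$, then every least-squares fit satisfies $\|\mathcal X-\mathcal T\|_F\le K\sqrt n\,\varepsilon$.*

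*(b) If $\nu(\mathcal E)\le c\lambda$ and (1.2) holds, then a best rank-$n$ approximation exists, and every least-squares fit has the form*
$$
\mathcal X=\sum_{j=1}^n\mu_ju_j^{\otimes p},\qquad\|\mu_ju_j^{\otimes p}-\lambda_jv_j^{\otimes p}\|_F\le K\varepsilon\quad(j\in[n]). \tag{3.1}
$$
*In particular, for suitable signs of the unit vectors $u_j$, we have $|\mu_j-\lambda_j|\le K\varepsilon$ and $\|u_j-v_j\|\le\sqrt2K\varepsilon/|\lambda_j|$.*

*(c) Conversely, if (1.2) holds and some least-squares fit has the form (3.1), then $\nu_n(\mathcal E)\le3\lambda_{\max}$.*

For comparable weights and under (1.2), least squares thus shares the guarantee of SROA if and only if $\nu_n(\mathcal E)\lesssim\lambda$.

### 3.1. Matching Analysis

Given a decomposition $\mathcal X=\sum_{j=1}^n\mu_ju_j^{\otimes p}$ with unit vectors $u_j$, write
$$
\Delta_j:=\mu_ju_j^{\otimes p}-\lambda_je_j^{\otimes p},\qquad d_j:=\|\Delta_j\|_F,\qquad\Delta_J:=\sum_{j\in J}\Delta_j .
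$$
Call an ordering of the terms *optimal* if it minimizes $\sum_j\min\{d_j^2,\lambda^2\}$. The following analogue of the Hoffman–Wielandt inequality [11] is the heart of the proof.

**Lemma 3.2.** *For every such decomposition, in an optimal ordering,*
$$
\sum_{j=1}^n\min\{d_j^2,\lambda^2\}\le C_1\|\mathcal X-\mathcal T\|_F^2 . \tag{3.2}
$$

**Remark 1.** Nothing is assumed about the $\mu_j$, the $u_j$, or the size of $\mathcal X-\mathcal T$, and $C_1$ depends on neither $n$ nor $\kappa$. The truncation at $\lambda$ cannot be removed: omit the lightest term of $\mathcal T$ and split the heaviest into two halves.

We next expand the individual errors, as in the deflation analyses of [1, 13]. Write $u_j=c_je_j+w_j$ with $w_j\perp e_j$. Then $\Delta_j$ is a sum of $2^p$ terms, one for each *pattern* of slots occupied by $w_j$. The empty pattern contributes $(\mu_jc_j^p-\lambda_j)e_j^{\otimes p}$. Let $\mathcal L_j$ be the sum of the terms containing $w_j$ at most once.

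**Lemma 3.3.** *For symmetric $\mathcal F$ and any $J\subseteq[n]$,*
$$
|\lambda_j|\|w_j\|\le d_j,\qquad|\mu_j|\|w_j\|\le d_j, \tag{3.3}
$$
$$
|\langle\mathcal F,\mathcal L_j\rangle|\le(p+1)d_j\|\mathcal Fe_j^{\otimes p-1}\|,\qquad\|\Delta_j-\mathcal L_j\|_*\le2^pd_j^2/\lambda, \tag{3.4}
$$
$$
\Big\|\Delta_J-\sum_{j\in J}\mu_jw_j^{\otimes p}\Big\|_F\le2^p\Big(\sum_{j\in J}d_j^2\Big)^{1/2}. \tag{3.5}
$$
*If moreover $d_j\le\delta:=\zeta\lambda n^{-1/(p-1)}$ for all $j\in J$, where $\zeta\le1$, then for all $s$ and all $l\notin J$,*
$$
\|\Delta_J\|_F\le2^p\sqrt{|J|}\,\delta,\qquad\nu_s(\Delta_J)\le2^p\delta,\qquad\|\Delta_Je_l^{\otimes p-1}\|\le2\zeta\delta . \tag{3.6}
$$

*Proof.* The angle between $u_j^{\otimes p}$ and $e_j^{\otimes p}$ has sine $(1-c_j^{2p})^{1/2}\ge\|w_j\|$, which gives (3.3). The empty pattern has norm at most $d_j$. A term containing $w_j$ exactly $k\ge1$ times has norm at most $d_j\|w_j\|^{k-1}$. These bounds give (3.4). For a fixed pattern with $e_j$ in some slot, the terms for different $j$ are orthogonal, which gives (3.5).

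For (3.6), we have $\|w_j\|\le\zeta n^{-1/(p-1)}$. Sum over $j\in J$, one pattern at a time.

- With no slot holding $e_j$, the sum has Frobenius norm at most $\zeta^{p-1}\delta|J|/n$.
- With exactly one such slot, it has Frobenius norm at most $\zeta^{p-2}\delta\,n^{1/2-(p-2)/(p-1)}\le\zeta\delta$.
- With two or more, the unfolding along one of those slots has orthogonal rows of norm at most $\delta$. Its spectral norm is then at most $\delta$.

Together with (3.5), this proves the first two bounds. For $l\notin J$, contraction with $e_l$ in the first $p-1$ slots leaves only one pattern of the first kind and one of the second. This proves the third bound. ∎

We also use Maurey's sampling argument [17].

**Lemma 3.4.** *Let $\mathcal R=\sum_jb_jy_j^{\otimes p}$ with unit vectors $y_j$ and $\sum_j|b_j|\le\beta$. Then there is $\mathcal R'=\sum_jb_j'y_j^{\otimes p}$ with at most $\beta$ nonzero coefficients, such that $\|\mathcal R'\|_*\le\beta$ and $\|\mathcal R-\mathcal R'\|_F^2\le2\beta$.*

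*Proof.* If $\beta<1$ or all $b_j$ vanish, take $\mathcal R'=0$. Otherwise sample $j$ with probability proportional to $|b_j|$, and average $\lfloor\beta\rfloor$ independent copies of $(\sum_i|b_i|)\operatorname{sgn}(b_j)y_j^{\otimes p}$. The expected squared error is at most $\beta^2/\lfloor\beta\rfloor\le2\beta$. ∎

These lemmas show that $\Sigma_n$ deviates only quadratically from its tangent space at $\mathcal T$, at every distance, when tested against a tensor of bounded $\nu$.

**Lemma 3.5.** *Let the terms of $\mathcal X$ be optimally ordered. Put $D=\|\mathcal X-\mathcal T\|_F$ and $J=\{j:d_j\le\lambda\}$. Then for symmetric $\mathcal F$,*
$$
\Big|\Big\langle\mathcal F,\ \mathcal X-\mathcal T-\sum_{j\in J}\mathcal L_j\Big\rangle\Big|\le C\,\nu(\mathcal F)\,D^2/\lambda .
$$

*Proof.* Scale so that $\lambda=1$. Lemma 3.2 gives $\sum_Jd_j^2\le CD^2$ and $|J^c|\le CD^2$. By (3.4), the terms $\Delta_j-\mathcal L_j$ with $j\in J$ contribute at most $C\|\mathcal F\|D^2$. It remains to bound $\langle\mathcal F,\Delta_{J^c}\rangle$.

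Let $\mathcal R=\sum_J\mu_jw_j^{\otimes p}$. By (3.3), $\sum_J|\mu_j|\|w_j\|^p\le CD^2$, so Lemma 3.4 supplies $\mathcal R'$ with $\beta=CD^2$. Put $\mathcal Y=\Delta_{J^c}+\mathcal R'$. By (3.5),
$$
\|\mathcal Y\|_F\le\|\mathcal X-\mathcal T\|_F+\|\Delta_J-\mathcal R\|_F+\|\mathcal R-\mathcal R'\|_F\le CD .
$$
The rank of $\mathcal Y$ is at most $CD^2$, and also at most $2|J^c|+|J|\le2n$. Hence $|\langle\mathcal F,\mathcal Y\rangle|\le C\nu_{2n}(\mathcal F)D^2$.

Alternatively, add $\sum_{J^c}\lambda_je_j^{\otimes p}$ to $\mathcal Y$. The added tensor has nuclear norm at most $C\kappa D^2$. The sum has rank at most $\min\{n,CD^2\}$ and Frobenius norm at most $C\kappa D$. Hence also $|\langle\mathcal F,\mathcal Y\rangle|\le C\kappa\nu_n(\mathcal F)D^2$.

Finally, $|\langle\mathcal F,\mathcal R'\rangle|\le C\|\mathcal F\|D^2$. ∎

### 3.2. Proof of Main Theorem

*Part (a).* Let $\mathcal X\in\Sigma_n$ and $D=\|\mathcal X-\mathcal T\|_F$. By (3.2), (3.4) and Lemma 3.5, for small $c$,
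$$
\langle\mathcal E,\mathcal X-\mathcal T\rangle\le C\varepsilon\sum_{d_j\le\lambda}d_j+C\nu(\mathcal E)D^2/\lambda\le C\varepsilon\sqrt n\,D+D^2/4 .
$$
Therefore
$$
f(\mathcal X)-f(\mathcal T)=D^2-2\langle\mathcal E,\mathcal X-\mathcal T\rangle\ge D^2/2-C\varepsilon\sqrt n\,D .
$$
This extends to $\overline\Sigma_n$ by continuity. For a fit the left side is nonpositive, so $D\le C\sqrt n\,\varepsilon$.

*Part (b).* Fix $K\ge16(p+1)C_1$, large enough for part (a), and require $2K^2c\le1$. Take any $\mathcal X\in\Sigma_n$, with its terms optimally ordered. Let $G=\{j:d_j\le K\varepsilon\}$ and $B=[n]\setminus G$. Replace the terms in $B$ by the true ones, obtaining $\mathcal X':=\mathcal T+\Delta_G$. We claim that
$$
f(\mathcal X)-f(\mathcal X')\ge\tfrac12\|\mathcal X-\mathcal X'\|_F^2 . \tag{3.7}
$$

We will apply Lemmas 3.2 and 3.5 to $\mathcal T+\Delta_B$. Its terms are the true ones on $G$ and those of $\mathcal X$ on $B$, and we first check that this ordering is optimal. A true term costs $0$ in its own position, and costs the maximum $\lambda^2$ in any other. Swapping it into its own position therefore never increases the total. So some optimal ordering fixes $G$, and on $B$ the ordering inherited from $\mathcal X$ is optimal.

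Put $D=\|\Delta_B\|_F$ and $J=\{j\in B:d_j\le\lambda\}$. Lemma 3.2 gives $\sum_Jd_j^2\le C_1D^2$. By (1.2), we may use (3.6) on $G$ with $\delta=K\varepsilon$ and $\zeta\le Kc$. This gives $\nu(\Delta_G)\le2^pK\varepsilon$ and
$$
\|(\mathcal E-\Delta_G)e_j^{\otimes p-1}\|\le2\varepsilon\le2d_j/K\qquad(j\in B).
$$
Now apply (3.4), together with Lemma 3.5 for $\mathcal F=\mathcal E$ and for $\mathcal F=\Delta_G$. For small $c$,
$$
\langle\mathcal E-\Delta_G,\Delta_B\rangle\le\frac{2(p+1)}K\sum_Jd_j^2+C\,\frac{\nu(\mathcal E)+K\varepsilon}{\lambda}\,D^2\le\frac{D^2}4 .
$$
Since $f(\mathcal X)-f(\mathcal X')=D^2-2\langle\mathcal E-\Delta_G,\Delta_B\rangle$, the claim follows.

The tensors of the form (3.1) make up a compact subset of $\Sigma_n$ that contains every $\mathcal X'$. Apply (3.7) along a sequence in $\Sigma_n$ converging to a fit. Its left side has nonpositive upper limit, so the fit belongs to that compact set.

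For the last assertion, choose signs so that $c_j\ge0$. Then (3.3) gives $\|u_j-e_j\|\le\sqrt2\|w_j\|\le\sqrt2d_j/|\lambda_j|$. Since $|\mu_jc_j^p-\lambda_j|\le d_j<|\lambda_j|$, the weights $\mu_j$ and $\lambda_j$ have the same sign. Hence $|\mu_j-\lambda_j|\le d_j$.

*Part (c).* Let $\mathcal Q=\widehat{\mathcal T}-\mathcal X$. Optimality in each $\mu_j$ gives $\langle\mathcal Q,u_j^{\otimes p}\rangle=0$. Fix $r\le n$ and $\mathcal Y\in\Sigma_r$ with $\|\mathcal Y\|_F=1$. Let $\mathcal X_r$ be the sum of the first $r$ terms of $\mathcal X$.

Replace $\mathcal X_r$ by $t\mathcal Y$, where $t=\langle\mathcal Q+\mathcal X_r,\mathcal Y\rangle$. This changes $f$ by $\|\mathcal X_r\|_F^2-t^2$, which must be nonnegative. Hence $\langle\mathcal Q,\mathcal Y\rangle\le2\|\mathcal X_r\|_F$. Since $\mathcal E=\mathcal Q+\Delta_{[n]}$, the bounds (3.6) give
$$
\langle\mathcal E,\mathcal Y\rangle\le\sqrt r\,\big(2\lambda_{\max}+3\cdot2^pK\varepsilon\big)\le3\sqrt r\,\lambda_{\max}
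$$
for small $c$. ∎

### 3.3. Worst-Case Noise Tolerance

To express the results in terms of $\varepsilon$ alone, define
$$
\theta_p(s):=\max_{1\le r\le s}\ \sup_{0\ne\mathcal Y\in\Sigma_r}\frac{\|\mathcal Y\|_*}{\sqrt r\,\|\mathcal Y\|_F}.
$$
The supremum is over all dimensions, although dimension $r$ suffices. For matrices this quantity equals $1$.

**Corollary 3.6.** *For $p\ge3$,*
$$
(n/2)^{\gamma_p}\le\theta_p(n)\le n^{(p-2)/2}.
$$
*Moreover, the following hold for every SOD tensor $\mathcal T$.*

1. *If $\varepsilon\le c\lambda/\min\{\theta_p(2n),\kappa\theta_p(n)\}$, then every least-squares fit has error $\|\mathcal X-\mathcal T\|_F\le K\sqrt n\,\varepsilon$. If (1.2) also holds, every fit has the form (3.1).*
2. *If $\varepsilon\ge5\lambda_{\max}/\theta_p(n)$, there is a perturbation of operator norm $\varepsilon$ for which every least-squares fit has error at least $\frac12\theta_p(n)\sqrt n\,\varepsilon>2\|\mathcal T\|_F$.*

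*Proof.* For the lower bound on $\theta_p$, let $r=2^m$ be the largest power of two not exceeding $n$. Lemma 2.2 gives $\mathcal W_m\in\overline\Sigma_r$ and
$$
\|\mathcal W_m\|_*/\|\mathcal W_m\|_F\ge\|\mathcal W_m\|_F/\|\mathcal W_m\|\ge r^{1/2+\gamma_p}.
$$
For the upper bound, a tensor in dimension $r$ is the sum of its $r^{p-1}$ fibers. These are orthogonal rank-one tensors, so $\|\mathcal Y\|_*\le r^{(p-1)/2}\|\mathcal Y\|_F$.

Part 1 follows from Theorem 3.1, because $\nu_s(\mathcal E)\le\theta_p(s)\varepsilon$.

For part 2, compactness and duality give $r\le n$ and symmetric tensors $\mathcal Y_0\in\overline\Sigma_r$ and $\mathcal E_0$ in dimension $r$ such that
$$
\|\mathcal Y_0\|_F=\|\mathcal E_0\|=1,\qquad\langle\mathcal E_0,\mathcal Y_0\rangle=\theta_p(n)\sqrt r .
$$
Let $\mathcal Y$ and $\mathcal E$ be the direct sums of $\lfloor n/r\rfloor\ge n/(2r)$ copies of $\mathcal Y_0$ and of $\varepsilon\mathcal E_0$, respectively. Negate both if necessary, so that $\langle\mathcal T,\mathcal Y\rangle\ge0$. Then $\|\mathcal E\|=\varepsilon$, and (1.3) gives $\|\mathcal X\|_F\ge\varepsilon\theta_p(n)\sqrt{n/2}$. Subtract $\|\mathcal T\|_F\le\varepsilon\theta_p(n)\sqrt n/5$ to finish. ∎

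For comparable weights, the tolerance of least squares is therefore $\lambda/\theta_p(n)$ up to constants. Across this threshold the worst-case error jumps by a factor of order at least $\theta_p(n)$.

For $p=3$ we have $\theta_3(2n)\le\sqrt{2n}$. So (1.2) alone, with a smaller constant, implies (3.1) for arbitrary weights. For $p\ge7$ the tolerance is polynomially smaller than (1.2).

**Remark 2.** The growth of $\theta_p$ is linked to the matrix multiplication exponent $\omega$. The tensor of $q\times q$ matrix multiplication has operator norm $1$, Frobenius norm $q^{3/2}$, and rank $q^{\omega+o(1)}$ (see [6] for the norms and [5] for $\omega$). Append $p-3$ unit factors, place the modes in orthogonal subspaces, and symmetrize. This changes the norms by constant factors and increases the rank by at most a constant factor. Hence
$$
\theta_p(n)\ge n^{3/(2\omega)-1/2-o(1)} .
$$
The recently announced bound $\omega\le9/4$ [16] would make this $n^{1/6-o(1)}$ for every $p\ge3$. In the other direction, if (1.2) implied (3.1) for $p=6$, then (3.6) and Corollary 3.6 would give $\theta_6(n)=O(n^{1/5})$. That would prove $\omega\ge15/7$.

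## 4. Conclusion

From the viewpoint of numerical linear algebra, the greedy and the optimal approximation of a nearly SOD tensor respond to different norms of the perturbation, although these norms coincide for matrices. When the perturbation is small in both, Theorem 3.1 shows that the usually ill-posed problem (1.1) has a solution and that each of its terms is accurate.

From the viewpoint of estimation, replacing the output of SROA by the global least-squares optimum can destroy an exact answer. The separation is asymptotic, and our examples require very large $n$. Determining the growth exponent of $\theta_p(n)$ would make the tolerance explicit. Its comparison with $1/(p-1)$ is the issue left open for $p=4,5,6$.

## Appendix A. Proof of Lemma 3.2

Scale so that $\lambda=1$, and put $\Delta=\mathcal X-\mathcal T$ and $D=\|\Delta\|_F$. It suffices to find one ordering that satisfies (3.2). By continuity we may assume that the $u_i$ are linearly independent. We match the directions first, then weight their errors, and finally match the weights.

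**Step 1: directions.** We show that, after reordering and changing signs, the matrix $U=[u_1,\dots,u_n]$ satisfies
$$
\|U-I\|_F^2\le624D^2. \tag{A.1}
$$
The Fourier argument below is modeled on stability proofs for Boolean functions and intersecting families [9, 10]. See [15] for the standard identities that it uses.

Apply the contraction $\operatorname{diag}(|\lambda_j|^{-1/2})$ in the first two modes. This produces
$$
\mathcal T'=\sum_j\pm e_j^{\otimes p},\qquad\mathcal X'=\sum_i\mu_i\,a_i\otimes a_i\otimes u_i^{\otimes p-2},
$$
where the $a_i$ are independent and $\Delta':=\mathcal X'-\mathcal T'$ has Frobenius norm at most $D$.

For $S\subseteq[n]$, let $P_S$ be the orthogonal projector onto $\{a_i:i\notin S\}^\perp$, and put $h_j(S)=(P_S)_{jj}$. Then $\sum_jh_j(S)=|S|$. Also
$$
P_{S\cup\{i\}}-P_{S\setminus\{i\}}=qq^\top
$$
for a unit vector $q=q(i,S)$. If $S$ and $S'$ are disjoint, then $\mathcal X'(P_S,P_{S'},I,\dots,I)=0$. Consequently
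$$
\sum_jh_j(S)h_j(S')=\|\mathcal T'(P_S,P_{S'},I,\dots,I)\|_F^2\le D^2. \tag{A.2}
$$

Let $N$ be the positive semidefinite matrix with $x^\top Nx=\|\Delta'(x,I,\dots,I)\|_F^2$, so that $\operatorname{tr}N\le D^2$. If $S$ contains each index independently with probability $t$, then
$$
\frac d{dt}\,\mathbb E\operatorname{tr}(NP_S)=\sum_i\mathbb E\,q(i,S)^\top N\,q(i,S).
$$
The expectation on the left lies in $[0,D^2]$. By the mean value theorem, we can fix $t\in[\frac14,\frac12]$ for which the sum on the right is at most $4D^2$.

Now put each index, independently, in $S$ with probability $t$, in $S'$ with probability $t$, and otherwise in neither. Define
$$
m_j=\mathbb E\,h_j(S),\qquad M_{ij}=\mathbb E\,q(i,S)_j^2 .
$$
Then $\sum_jm_j=tn$ and $\sum_jM_{ij}=1$.

Expand $h_j$ in products of the functions $\varphi_i(S)=(\mathbf 1_{i\in S}-t)/\sqrt{t(1-t)}$, with coefficients $\hat h_j(\alpha)$ for $\alpha\subseteq[n]$. We have $\mathbb E\,\varphi_i(S)\varphi_i(S')=-\tau$, where $\tau=t/(1-t)\le1$. Thus
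$$
\mathbb E\,h_j(S)h_j(S')=\sum_\alpha(-\tau)^{|\alpha|}\hat h_j(\alpha)^2 .
$$
The formulas for discrete derivatives give $\hat h_j(\{i\})^2=t(1-t)M_{ij}^2$ and
$$
\sum_\alpha|\alpha|\,\hat h_j(\alpha)^2=t(1-t)\sum_i\mathbb E\,q(i,S)_j^4\le t(1-t)\sum_iM_{ij}.
$$
The levels $|\alpha|\ge3$ therefore have total weight at most $\frac13t(1-t)\sum_iM_{ij}(1-M_{ij})$. Dropping the even levels above zero, we obtain
$$
\mathbb E\,h_j(S)h_j(S')\ge m_j^2-t^2\sum_iM_{ij}+\frac{2t^2}3\sum_iM_{ij}(1-M_{ij}). \tag{A.3}
$$
Sum over $j$ and use (A.2):
$$
\sum_j(m_j-t)^2+\frac{2t^2}3\sum_i\Big(1-\sum_jM_{ij}^2\Big)\le D^2. \tag{A.4}
$$

Let $j(i)$ maximize $M_{ij}$, and put $\eta_i=1-M_{i,j(i)}$. Since $\sum_jM_{ij}^2\le M_{i,j(i)}$, inequality (A.4) gives
$$
\sum_i\eta_i\le\frac{3D^2}{2t^2}\le24D^2 .
$$
Let $J_0$ be the set of indices missed by the map $i\mapsto j(i)$. Then $\sum_{j\in J_0}\sum_iM_{ij}\le\sum_i\eta_i$, so (A.2) and (A.3) give $\sum_{J_0}m_j^2\le\frac52D^2$. Combined with (A.4), this yields $t^2|J_0|\le7D^2$. Hence $|J_0|\le112D^2$.

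Fix $i$, and write $j=j(i)$, $q=q(i,S)$ and $q'=q(i,S')$. Every $a_l$ with $l\ne i$ is orthogonal to $q$ or to $q'$. So $\mathcal X'(q,q',I,\dots,I)$ is a multiple of $u_i^{\otimes p-2}$.

On the other hand, $\mathcal T'(q,q',I,\dots,I)=\sum_l\pm q_lq_l'e_l^{\otimes p-2}$. Its squared distance from the nearer of $\pm e_j^{\otimes p-2}$ is at most
$$
2-2|q_jq_j'|\le2(1-q_j^2)+2(1-q_j'^2).
$$
It follows that
$$
1-\langle u_i,e_j\rangle^2\le\operatorname{dist}\big(e_j^{\otimes p-2},\mathbb Ru_i^{\otimes p-2}\big)^2\le4(1-q_j^2)+4(1-q_j'^2)+2q^\top Nq .
$$
Take expectations and sum over $i$. The total is at most $8\sum_i\eta_i+8D^2\le200D^2$.

Changing the map $j(\cdot)$ at $|J_0|$ indices makes it a permutation, and raises the total to at most $312D^2$. Reorder accordingly and choose signs so that $c_i=\langle u_i,e_i\rangle\ge0$. Then $\|u_i-e_i\|^2\le2(1-c_i^2)$, which proves (A.1).

**Step 2: weighted errors.** With $u_i=c_ie_i+w_i$ as before, we show that
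$$
\sum_i\min\{\mu_i^2\|w_i\|^2,1\}\le CD^2. \tag{A.5}
$$
We use two matrix facts. First, Eckart–Young implies that the singular values of any matrix $Z$ satisfy
$$
\sum_s\min\{\sigma_s(Z)^2,1\}\le\|Z-L\|_F^2+\operatorname{rank}L\qquad\text{for every }L. \tag{A.6}
$$
Second, by (A.1) there is a matrix $V$ with $\|V\|\le2$ and $\operatorname{rank}(VU-I)\le CD^2$. To construct it, delete from $U-I$ its singular values above $\frac12$, add $I$, and invert. Every principal submatrix $U_{AA}$ has such an approximate inverse $V_A$ as well.

Choose $A\subseteq[n]$ uniformly at random, and independently choose standard Gaussian vectors $g_1,\dots,g_{p-2}$. Let $z$ be $g_1$ with its coordinates in $A$ set to zero. The matrix $H=\Delta(I,I,z,g_2,\dots,g_{p-2})$ satisfies $\mathbb E\|H\|_F^2\le D^2$. It equals $U\Gamma U^\top$ minus a diagonal matrix that vanishes on $A$, where $\Gamma$ is diagonal with
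$$
\Gamma_{ii}=\mu_i\langle u_i,z\rangle\prod_{s=2}^{p-2}\langle u_i,g_s\rangle .
$$
The $A\times A$ block of $VH$ thus equals $\Gamma_{AA}U_{AA}^\top$ up to a matrix of rank at most $CD^2$. Multiply on the right by $V_A^\top$ and apply (A.6):
$$
\sum_{i\in A}\min\{\Gamma_{ii}^2,1\}\le16\|H\|_F^2+CD^2. \tag{A.7}
$$

With probability at least $\frac14$, we have $i\in A$ and at least half of $\|w_i\|^2$ lies outside $A$. Given $A$, the $p-2$ Gaussian factors of $\Gamma_{ii}$ are independent. Each is at least its standard deviation in absolute value with probability above $0.3$. So with probability at least $\frac14(0.3)^{p-2}$, both $i\in A$ and $\Gamma_{ii}^2\ge\mu_i^2\|w_i\|^2/2$. Taking expectations in (A.7) proves (A.5).

**Step 3: weights.** Let $G=\{i:|\mu_i|\|w_i\|\le1\}$. By (A.1) and (A.5), each of
$$
|G^c|,\qquad\sum_G\mu_i^2\|w_i\|^2,\qquad\sum_i\|w_i\|^2
$$
is at most $CD^2$.

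Expand $\Delta_G$ by patterns. Those containing both $e_i$ and $w_i$ have total Frobenius norm at most $CD$, by orthogonality across $i$. By Cauchy–Schwarz, $\sum_G|\mu_i|\|w_i\|^p\le CD^2$. Lemma 3.4 then places $\sum_G\mu_iw_i^{\otimes p}$ within distance $CD$ of a tensor of rank at most $CD^2$. Also $\Delta_G=\Delta-\Delta_{G^c}$, and $\Delta_{G^c}$ has rank at most $CD^2$.

The remaining pattern, $\sum_G(\mu_ic_i^p-\lambda_i)e_i^{\otimes p}$, is therefore within distance $CD$ of a tensor of rank at most $CD^2$. Applying (A.6) to its $n\times n^{p-1}$ unfolding gives
$$
\sum_G\min\{(\mu_ic_i^p-\lambda_i)^2,1\}\le CD^2 .
$$
Finally,
$$
d_i^2=(\mu_ic_i^p-\lambda_i)^2+\mu_i^2(1-c_i^{2p})\le(\mu_ic_i^p-\lambda_i)^2+p\,\mu_i^2\|w_i\|^2 .
$$
Summing the truncated errors over $G$ and adding $|G^c|$ proves (3.2). ∎

## References

1. A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, M. Telgarsky, *Tensor decompositions for learning latent variable models*, J. Mach. Learn. Res. 15 (2014).
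2. A. Auddy, M. Yuan, *Perturbation bounds for (nearly) orthogonally decomposable tensors*, arXiv:2007.09024.
3. S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math. 7 (1938).
4. A. Bhaskara, M. Charikar, A. Vijayaraghavan, *Uniqueness of tensor decompositions with applications to polynomial identifiability*, COLT (2014).
5. P. Bürgisser, M. Clausen, M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.
6. H. Derksen, *On the nuclear norm and the singular value decomposition of tensors*, Found. Comput. Math. 16 (2016).
7. V. de Silva, L.-H. Lim, *Tensor rank and the ill-posedness of the best low-rank approximation problem*, SIAM J. Matrix Anal. Appl. 30 (2008).
8. E. Evert, L. De Lathauwer, *Guarantees for existence of a best canonical polyadic approximation of a noisy low-rank tensor*, arXiv:2112.08283.
9. E. Friedgut, *On the measure of intersecting families, uniqueness and stability*, Combinatorica 28 (2008).
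10. E. Friedgut, G. Kalai, A. Naor, *Boolean functions whose Fourier transform is concentrated on the first two levels*, Adv. Appl. Math. 29 (2002).
11. A. J. Hoffman, H. W. Wielandt, *The variation of the spectrum of a normal matrix*, Duke Math. J. 20 (1953).
12. S. Hu, D. Sun, K.-C. Toh, *Quantifying low rank approximations of third order symmetric tensors*, arXiv:2307.10855.
13. C. Mu, D. Hsu, D. Goldfarb, *Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors*, arXiv:1705.10404.
14. C. Mu, D. Hsu, D. Goldfarb, *Greedy approaches to symmetric orthogonal tensor decomposition*, arXiv:1706.01169.
15. R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapter 8.
16. OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, 2026.
17. G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–81).
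18. T. Zhang, G. H. Golub, *Rank-one approximation to high order tensors*, SIAM J. Matrix Anal. Appl. 23 (2001).
19. H. Zhu, L. Chen, M. Hayashi, *Additivity and non-additivity of multipartite entanglement measures*, arXiv:1002.2511.
20. J. Zuiddam, *A note on the gap between rank and border rank*, Linear Algebra Appl. 525 (2017).
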